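# Learning discrete distributions: instance-optimal user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learning a discrete distribution under user-level differential privacy are worst-case guarantees. With $k$ symbols and $m$ samples per user, they need about $k/(m\alpha^2)+k/(\sqrt m\alpha\varepsilon)$ users to reach $\ell_1$ error $\alpha$, however skewed the distribution is. They are tight up to logarithmic factors.

We determine the user complexity of every distribution $p$. Let $H$ be the set of symbols left after removing the heaviest one and a tail of mass $\alpha$. We show that the two occurrences of $k$ above can be replaced by $(\sum_{i\in H}p_i^{1/2})^2$ and $(\sum_{i\in H}p_i^{1/3})^{3/2}$, with explicit further terms for rare symbols and one additive term in $\log(1/\delta)$. A single estimator attains this bound without knowing $p$. For inverse polynomial $\delta$ we match every term by a lower bound, even for algorithms that know the sorted probabilities within a factor of two. The bounds differ only by universal constants, in the number of users and in $\alpha$. A polynomial time algorithm attains the same bound up to logarithmic factors.

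The main tool is a mechanism that gives each coordinate of a product distribution its own noise level and avoids the $\sqrt{\log(1/\delta)}$ cost of composition.

## 1 Introduction

### 1.1 Differential privacy

Differential privacy (Dwork et al., 2006) limits what the output of an algorithm reveals about one unit of its input.

**Definition 1.** An algorithm $A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[A(D)\in E]\le e^\varepsilon\Pr[A(D')\in E]+\delta$ for all events $E$ and all adjacent datasets $D,D'$.

We work with user-level privacy, so two datasets are adjacent if they agree outside the data of one user. This is the relevant notion when one person contributes many items, such as the words typed on a phone. Such data are usually far from uniform, and we ask how much this reduces the cost of privacy.

### 1.2 Learning discrete distributions

Let $\Delta_k$ be the set of distributions on $[k]$, where $k\ge2$. Each of $s$ users holds $m$ independent samples from an unknown $p\in\Delta_k$, and $N_i(u)$ is the count of symbol $i$ at user $u$. An algorithm $A$ with output $\hat p$ has loss
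$$L(A,s,m,p)=\mathbb E\|\hat p-p\|_1 .$$
The min-max user complexity $S^*_{m,\alpha,\varepsilon,\delta}$ is the least $s$ for which some $(\varepsilon,\delta)$-DP algorithm has loss at most $\alpha$ on all of $\Delta_k$. To measure the difficulty of a single distribution, we replace $\Delta_k$ by a neighborhood of it.

**Definition 2.** Let $\mathcal N(p)$ be the set of $q\in\Delta_k$ that satisfy $p_i/2\le q_i\le2p_i$ for all $i$, after some relabeling of the symbols. The *local user complexity* $S^*_{m,\alpha,\varepsilon,\delta}(p)$ is the least $s$ for which some $(\varepsilon,\delta)$-DP algorithm has loss at most $\alpha$ on all of $\mathcal N(p)$. The algorithm may depend on $p$.

Throughout, $0<\varepsilon\le1$ and $\alpha$ is below a small universal constant. The letters $c,C$ denote positive universal constants that may change from line to line. In statements and proofs we label the symbols so that $p_1\ge\dots\ge p_k$. Our algorithms do not know this order.

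## 2 Previous results

Liu et al. (2020) introduced the problem. Their main theorem gives a polynomial time algorithm with user complexity
$$O\left(\log\frac{km}\alpha\cdot\max\left(\frac k{m\alpha^2}+\frac k{\sqrt m\alpha\varepsilon}\sqrt{\log\frac1\delta},\ \frac{\sqrt k}\varepsilon\sqrt{\log\frac1\delta}\right)\right).\tag{1}$$
For $\delta=0$ they proved a lower bound of order $k/(m\alpha^2)+k/(\sqrt m\alpha\varepsilon)$.

Narayanan et al. (2022) removed the $\sqrt k$ term at the cost of further logarithms, and extended the lower bound to small positive $\delta$, up to logarithms. For $\delta=0$, Ghazi et al. (2023) obtained
$$\tilde O\left(\frac k{m\alpha^2}+\frac k{\sqrt m\alpha\varepsilon}+\frac k\varepsilon\right).$$
Kamath et al. (2026) achieved this in polynomial time, and for $\delta>0$ they replaced $k/\varepsilon$ by $k+\log(1/\delta)/\varepsilon$. None of these bounds depends on $p$.

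Bounds that depend on the distribution are known in two related settings. For item-level privacy ($m=1$), Feldman et al. (2024) gave an algorithm that is instance-optimal up to polylogarithmic factors. Their benchmark is the factor-two neighborhood without relabeling. Allowing relabeling is customary in competitive estimation (Orlitsky and Suresh, 2015).

For mean estimation in $d$ dimensions with coordinate standard deviations $\sigma_i$, Aumüller et al. (2024) showed that noise proportional to $\sigma_i^{2/3}$ gives an $\ell_1$ privacy error governed by $\|\sigma\|_{2/3}$. This allocation is the source of our exponent $1/3$. Their upper bound assumes that variance estimates are given, needs on the order of $\sqrt d$ samples or more, and loses polylogarithmic factors. Dagan et al. (2024) studied the corresponding question for $\ell_2$ error.

## 3 New results

Let $j=j(p,\alpha)$ be the least $j\ge1$ with $\sum_{i>j}p_i\le\alpha$, and let $H=\{2,\dots,j\}$. Valiant and Valiant (2017) used the same trimming for identity testing. Define
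$$\Phi(p,\alpha)=\frac{\big(\sum_{i\in H}p_i^{1/2}\big)^2}{m\alpha^2}+\frac{\big(\sum_{i\in H}p_i^{1/3}\big)^{3/2}}{\sqrt m\,\alpha\varepsilon}+\frac{|H|}{m\alpha\varepsilon}+\frac{\log(e+kp_j/\alpha)}{mp_j\varepsilon}.$$
The first term is the cost of sampling. The second is the cost of hiding the fluctuations of a whole user, and the third is the cost of hiding a single item. The fourth is the cost of finding which symbols matter. Let
$$\Lambda=\min\left\{\log\Big(\frac1\alpha+\frac\varepsilon\delta\Big),\ k\log\frac1\alpha\right\}.$$

**Theorem 1.** *For every $\delta\ge0$ there is an $(\varepsilon,\delta)$-DP algorithm $A$, given only $k,m,\alpha,\varepsilon,\delta$ and the data, such that for every $p\in\Delta_k$ we have $L(A,s,m,p)\le\alpha$ whenever*
$$s\ge C\left(\Phi(p,c\alpha)+\frac\Lambda\varepsilon\right).$$

Our second result shows that knowing the neighborhood of $p$ in advance does not help.

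**Theorem 2.** *Let $\delta\le\varepsilon\alpha/k$. For every $p\in\Delta_k$,*
$$S^*_{m,\alpha,\varepsilon,\delta}(p)\ge c\left(\Phi(p,C\alpha)+\frac{\log(k/\alpha)}\varepsilon\right).$$

**Corollary 1.** *Let $\varepsilon(\alpha/k)^{10}\le\delta\le\varepsilon\alpha/k$ and $\Psi(p,\alpha)=\Phi(p,\alpha)+\log(k/\alpha)/\varepsilon$. For every $p\in\Delta_k$,*
$$c\,\Psi(p,C\alpha)\le S^*_{m,\alpha,\varepsilon,\delta}(p)\le C\,\Psi(p,c\alpha),$$
*and one algorithm attains the upper bound for all $p$.*

For example, let $p_i\propto i^{-3/2}$ and $k\ge\alpha^{-2}$. Then $j=\Theta(\alpha^{-2})$, and the local user complexity is
$$\Theta\left(\frac1{\sqrt m\,\alpha^{5/2}\varepsilon}+\frac{\log(e+k\alpha^2)}{m\alpha^3\varepsilon}+\frac{\log(k/\alpha)}\varepsilon\right).$$
This is logarithmic in $k$, while the earlier user-level bounds are linear in $k$. Even if the $\alpha^{-2}$ heaviest symbols were revealed, those bounds would give $1/(m\alpha^4)+1/(\sqrt m\alpha^3\varepsilon)$ or more.

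Theorem 1 also removes the multiplicative logarithms and the $\sqrt k$ term from (1).

**Corollary 2.** *For every $\delta\ge0$,*
$$S^*_{m,\alpha,\varepsilon,\delta}=O\left(\frac k{m\alpha^2}+\frac k{\sqrt m\alpha\varepsilon}+\frac\Lambda\varepsilon\right),$$
*and this is tight for $0\le\delta\le\varepsilon\alpha/k$.*

The estimator in Theorem 1 is not computationally efficient. In polynomial time we obtain the same dependence on $p$, but we lose logarithmic factors.

**Theorem 3.** *Let $0<\delta<1$ and $\ell=\log(kms/(\alpha\delta))$. There is a polynomial time $(\varepsilon,\delta)$-DP algorithm $A$ such that for every $p\in\Delta_k$ we have $L(A,s,m,p)\le\alpha$ whenever $s\ge C\ell^3(\Phi(p,c\alpha)+1/\varepsilon)$.*

Section 4 presents the lower bounds and Section 5 the algorithms. Complete proofs are in the appendices.

## 4 Lower bounds

In this section $\delta\le\varepsilon\alpha/k$, and $A$ is an $(\varepsilon,\delta)$-DP algorithm on $s$ users with loss at most $\alpha$ on $\mathcal N(p)$. We put $\beta=1024\alpha$.

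### 4.1 Lower bound for known labels

The first three terms of $\Phi$ are needed even without relabeling. We use the fingerprinting method (Bun et al., 2014) in its score form (Kamath et al., 2022; Cai et al., 2023), with each coordinate weighted by the inverse of its own error. If $\gamma_i$ is the error on symbol $i$, this gives
$$\sum_{i\in G}\frac{p_i}{\gamma_i^2}\le Cs^2\varepsilon^2m,\tag{2}$$
where $G$ is the set of symbols learned to small relative error. Hölder's inequality then produces the exponent $1/3$.

**Lemma 1.** *There is a set $G\subseteq\{2,\dots,k\}$ with $\sum_{i\ge2,\,i\notin G}p_i\le\beta/2$ such that $p_i\ge1/(s\varepsilon m)$ for all $i\in G$, and*
$$\sum_{i\in G}p_i^{1/2}\le C\alpha\sqrt{sm},\qquad\Big(\sum_{i\in G}p_i^{1/3}\Big)^{3/2}\le C\alpha s\varepsilon\sqrt m,\qquad|G|\le C\alpha s\varepsilon m.$$
*Moreover, each of the first three terms of $\Phi(p,\beta)$ is at most $Cs$.*

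### 4.2 Lower bound for unknown labels

The other two terms come from group privacy, applied to a swap of two symbols and to a packing of $\mathcal N(p)$.

**Lemma 2.** *The fourth term of $\Phi(p,\beta)$ is at most $Cs$.*

**Lemma 3.** *We have $s\ge c\log(k/\alpha)/\varepsilon$.*

Theorem 2 follows by adding these bounds. The lemmas are proved in Appendix A.

## 5 Algorithms

### 5.1 A mechanism for independent coordinates

We first consider an array $X\in\mathbb N^{t\times d}$, where $8$ divides $t$. Two arrays are adjacent if they differ in one row. For accuracy, but not for privacy, we assume that the entries are independent with $X_{u,i}\sim\mathrm{Poi}(\lambda_i)$. The mechanism has a parameter $n$, which will be a small constant times $\varepsilon t$.

A *kernel* consists of finite sets $\mathcal Y_i\subset[0,\infty)$ and, for each $a\in\mathcal Y_i$, a positive summable weight function $\nu_{i,a}$ on a nonempty countable subset of $[-1,1]$. For $y\in\prod_i\mathcal Y_i$, write $\nu_y(v)=\prod_i\nu_{i,y_i}(v_i)$.

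For $W\in\mathbb R^t$, let $\mathrm{TM}(W)$ be the average of the entries left after discarding the $t/4$ largest and the $t/4$ smallest. Define
$$T_X(v,y)=\mathbb E\,\mathrm{TM}\Big(\big(\langle v,X_u-Y_u\rangle+G_u\big)_{u\le t}\Big).$$
The expectation is over independent $Y_{u,i}\sim\mathrm{Poi}(y_i)$ and $G_u\sim\mathrm{Lap}(1)$. Let
$$Z_X(y)=\sum_v\nu_y(v)e^{nT_X(v,y)},\qquad P_X(y)\propto\frac1{Z_X(y)}.$$
Call $X$ *stable* if, for every adjacent $X'$, both $\mathbb E_{P_X}(P_X/P_{X'})^t$ and $\mathbb E_{P_{X'}}(P_{X'}/P_X)^t$ are at most $e^{\varepsilon t/4}$.

> **Algorithm 1: Select($X$, kernel)**
> 1. Draw $y\sim P_X$.
> 2. Draw $U\in\{0,\dots,t/8-1\}$ with $\Pr[U=l]\propto\exp\big(\frac\varepsilon2\min(l,\,t/8-1-l)\big)$.
> 3. Return $y$ if every unstable array differs from $X$ in more than $U$ rows. Otherwise fail.

This is an exponential mechanism (McSherry and Talwar, 2007) guarded by propose-test-release (Dwork and Lei, 2009), a combination used by Brown et al. (2021). Stability is a bound on Rényi divergence (Mironov, 2017), and private trimmed means appear in Bun and Steinke (2019). What is new here is the score $Z_X$ and its analysis.

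**Lemma 4.** *If $\varepsilon t\ge32$, then Algorithm 1 is $(\varepsilon,3\varepsilon e^{-\varepsilon t/32})$-DP.*

To analyze the test, we replace $T_X(v,y)$ by $\langle v,\lambda-y\rangle$. Put
$$h_{i,a}(r)=\nu_{i,a}(r)e^{nr(\lambda_i-a)},\qquad M_i(a)=\sum_rh_{i,a}(r).$$
Let $Q$ be the law of $(y,v)$ with independent coordinates in which $Q(y_i=a)\propto1/M_i(a)$ and $Q(v_i=r\mid y_i=a)=h_{i,a}(r)/M_i(a)$. Let $V(v,y)=\sum_iv_i^2(\lambda_i+y_i)$.

**Lemma 5.** *For every $B\ge1$ there are $c_B,C_B>0$ with the following property. Suppose that $n\le c_B\varepsilon t$, and that a function $\Gamma\ge V$ satisfies $\mathbb E_Qe^{n\Gamma}\le e^{Bn}$. Then, with probability at least $1-2e^{-n}$, Algorithm 1 does not fail and its output satisfies $\inf_v\Gamma(v,y)\le C_B$.*

Comparing $P_X$ with $Q$ loses a factor $e^{O(n)}$, which is too much for accuracy. We therefore analyze one coordinate at a time, as in the cavity method (Talagrand, 2011).

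**Lemma 6.** *Let $n\le t/9$ and $a,a^*\in\mathcal Y_i$. Probabilities below are over both $X$ and $y\sim P_X$.*

*(a) For every $r$ in the support of $\nu_{i,a}$,*
$$\Pr[y_i=a]\le\frac{\sum_{r'}h_{i,a^*}(r')\,e^{2n(\lambda_i+a^*)r'^2}}{h_{i,a}(r)\,e^{-2n(\lambda_i+a)r^2}}.$$

*(b) Suppose that, for some $b\ge1/n$, every weight function of coordinate $i$ consists of unit weights at $\pm1/(nb)$. Then*
$$\Pr[y_i=a]\le2\exp\left(\frac{e|a^*-\lambda_i|}b-\frac{|a-\lambda_i|}{eb}+\frac{18\lambda_i}{tb^2}\right).$$

Informally, Lemmas 5 and 6 allow any errors $b_i\ge\sqrt{\lambda_i/t}+1/n$ with $\sum_i\lambda_i/b_i^2=O(n^2)$. This is the necessary condition (2), written in units of counts. Lemmas 4–6 are proved in Appendix B.

### 5.2 The instance-optimal algorithm

We call Algorithm 1 twice. The first call locates each significant $\lambda_i=mp_i$ within a constant factor. Its kernel imitates noise of bounded support, in the spirit of Dagan and Kur (2022). This keeps the many light symbols from being selected, without a logarithmic loss in the leading terms. The second call estimates the selected symbols with noise adapted to their sizes.

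Let $t$ be the largest multiple of $8$ that is at most $s/6$. For a small universal constant $c_0$, set
$$n=c_0\varepsilon t,\qquad\kappa=\frac{m\alpha}{n^2},\qquad J=\log\Big(e+\frac k{nm\alpha}\Big),$$
$$\theta=\sqrt\kappa+\frac{1600J}n,\qquad b(x)=\sqrt{\frac xt}+(\kappa x)^{1/3}+\frac1n.$$
The *locating kernel* has $\mathcal Y_i=\{0\}\cup\{2^l\theta:l\in\mathbb N,\ 2^l\theta\le2m\}$, where $\mathbb N$ includes $0$. With $w=a/2$ for $a>0$ and $w=2\theta$ for $a=0$, its weights are
$$\nu_{i,a}(r)=(nwr)^2\exp\big(-nw|r|-12nwr^2\big),\qquad r\in\{\pm2^{-l}/100:l\in\mathbb N\}.$$

> **Algorithm 2: Adaptive($D,\varepsilon,\alpha$)**
> 1. Draw independent $m_1,\dots,m_{2t}\sim\mathrm{Poi}(m)$. Give row $u$ its own $\lceil m_u/m\rceil$ users, and record the counts of their first $m_u$ samples. Fail if the users run out. Split the rows into two arrays $X^{(1)},X^{(2)}$ of $t$ rows each.
> 2. Let $z=$ Select($X^{(1)}$, locating kernel). Let $i^*$ maximize $z_i$, and put $I=\{i\ne i^*:z_i>0\}$.
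> 3. Run Select on the columns $I$ of $X^{(2)}$, with $\mathcal Y_i=b(z_i)\mathbb N\cap[0,2z_i]$ and unit weights at $\pm1/(nb(z_i))$. Call the result $y$, and put $y_i=0$ for $i\notin I$.
> 4. Set $\hat p_i=y_i/m$ for $i\ne i^*$, and $\hat p_{i^*}=1-\sum_{i\ne i^*}\hat p_i$. Return an $\ell_1$ projection of $\hat p$ onto $\Delta_k$.
>
> If any step fails, return the uniform distribution.

Say that $a$ is *near* $\lambda$ if $|\lambda-a|\le3w/2$, and *far* otherwise. Thus $a>0$ is near $\lambda$ when $a/4\le\lambda\le7a/4$, and $0$ is near $\lambda$ when $\lambda\le3\theta$. For $z\sim P_{X^{(1)}}$, let
$$F=\sum_{i:\ z_i\text{ far from }\lambda_i}(\lambda_i+z_i).$$

**Lemma 7.** *Suppose that $n\ge1$ and $\sum_{i\in H}b(\lambda_i)\le3m\alpha$. Then $\mathbb EF\le Cm\alpha$. With probability at least $1-2e^{-n}$, Step 2 does not fail and $F\le C$. The constants do not depend on $c_0$, once $c_0$ is small enough.*

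We prove Lemma 7 and Theorem 1 in Appendices C.1 and C.2.

### 5.3 A polynomial time algorithm

The efficient algorithm removes symbols in order of magnitude, as Kamath et al. (2019) do for product distributions. It uses the following version of the private averaging method of Tsfadia et al. (2022).

**Lemma 8.** *Let $0<\varepsilon',\delta'\le1/2$, $\rho>0$ and $s\ge C\log(1/\delta')/\varepsilon'$. There is a polynomial time $(\varepsilon',\delta')$-DP algorithm $\mathrm{Mean}_\rho$ on $s$ vectors with the following property. On inputs of $\ell_2$ diameter at most $\rho$, it fails with probability at most $e^{-\varepsilon's/32}$. Otherwise it returns their mean plus centered Gaussian noise with standard deviation $C\rho\sqrt{\log(1/\delta')}/(s\varepsilon')$ in each coordinate.*

> **Algorithm 3: Peel($D,\varepsilon,\delta,\alpha$)**
> 1. Set $n=c_0\varepsilon s/\ell^3$, $\kappa=m\alpha/n^2$, $\theta=\sqrt\kappa+1/n$, $b(x)=(\kappa x)^{1/3}+1/n$, $I=[k]$ and $\hat p=0$.
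> 2. For $x=m,m/2,m/4,\dots$, as long as $x\ge\theta$:
>    - Let $y$ be the result of $\mathrm{Mean}_\rho$ on the vectors $(N_i(u))_{i\in I}$, with $\rho=C\ell nb(x)$, $\varepsilon'=\varepsilon/(2\ell)$ and $\delta'=\delta/(2\ell)$.
>    - For each $i\in I$ with $y_i>x/3$, set $\hat p_i=y_i/m$ and remove $i$ from $I$.
> 3. If $i^*$ is the first symbol removed, reset $\hat p_{i^*}=1-\sum_{i\ne i^*}\hat p_i$. Return an $\ell_1$ projection of $\hat p$ onto $\Delta_k$.
>
> If any step fails, return the uniform distribution.

Lemma 8 and Theorem 3 are proved in Appendices C.4 and C.5.

## 6 Conclusion

We characterized the user complexity of each discrete distribution under user-level privacy, up to universal constants, and gave one estimator that attains it. Two questions remain open. We do not know whether the logarithmic loss in Theorem 3 can be avoided in polynomial time. Also, when $\delta$ is smaller than inverse polynomial, we have shown that the additive term $\Lambda/\varepsilon$ is necessary in the worst case, but we have not found its optimal form for each $p$.

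## A Lower bounds

In this appendix $j=j(p,\beta)$ and $H=\{2,\dots,j\}$. By minimality of $j$, we have $\sum_{i\ge j}p_i>\beta$. We use group privacy in the following form: if $D,D'$ differ in at most $g$ users, then
$$\Pr[A(D')\in E]\le e^{g\varepsilon}\big(\Pr[A(D)\in E]+\delta/\varepsilon\big).\tag{3}$$

### A.1 Proof of Lemma 1

**The prior.** Let $\tau_1,\dots,\tau_k$ be independent with density $\pi(x)=8(1-8|x|)_+$, so that $\int|\pi'|=16$. Draw the data from $q$, where $q_i=p_ie^{\tau_i}/\sum_lp_le^{\tau_l}$. Then $e^{-1/4}p_i\le q_i\le e^{1/4}p_i$, so $q\in\mathcal N(p)$. For $i\ge2$ we have $p_i\le1/2$, and hence $q_i(1-q_i)\ge p_i/4$.

Put $\gamma_i=2\mathbb E|\hat p_i-q_i|$, so that $\sum_i\gamma_i\le2\alpha$. If $i\ge2$ and $p_i>0$, then $q_i$ has a continuous posterior law, so $\gamma_i>0$. Define
$$G=\{i\ge2:\ p_i>0,\ \gamma_i\le p_i/256\}.$$
The other symbols $i\ge2$ have total mass at most $512\alpha=\beta/2$.

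**Accuracy forces correlation.** Fix $i\in G$, and let $\phi_i$ be $(\hat p_i-q_i)/\gamma_i$ clipped to $[-1,1]$. The derivative of the log-likelihood in $\tau_i$ is $S_i=\sum_u\xi_{u,i}$, where $\xi_{u,i}=N_i(u)-mq_i$. Also $\partial q_i/\partial\tau_i=q_i(1-q_i)$. Integration by parts in $\tau_i$, followed by Markov's inequality, gives
$$\mathbb E\Big[\phi_i\Big(S_i+\frac{\pi'(\tau_i)}{\pi(\tau_i)}\Big)\Big]=\frac1{\gamma_i}\mathbb E\big[q_i(1-q_i)1_{|\hat p_i-q_i|<\gamma_i}\big]\ge\frac{p_i}{8\gamma_i}.$$
The term with $\pi'$ is at most $16\le p_i/(16\gamma_i)$. Therefore
$$\mathbb E[\phi_iS_i]\ge\frac{p_i}{16\gamma_i}.\tag{4}$$
Since $\mathbb ES_i^2\le2smp_i$, we get $\sqrt{p_i}\le C\gamma_i\sqrt{sm}$. Summing over $G$ proves the first inequality.

**Privacy limits correlation.** Fix $\tau$ and the data of all users except $u$. Let $R_x$ be the output law when user $u$ holds $x$, and let $R$ be this law for one fixed value of $x$. Privacy gives $|R_x-R|\le2\varepsilon R+R'_x$ for a measure $R'_x$ of mass at most $2\delta$. If the output is drawn from $R$, then $\phi_i\xi_{u,i}$ has mean zero. So for any weights $w_i\ge0$, conditionally on $\tau$,
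$$\mathbb E\sum_{i\in G}w_i\phi_i\xi_{u,i}\le2\varepsilon\max_{f\in[-1,1]^G}\mathbb E\Big|\sum_{i\in G}w_if_i\xi_{u,i}\Big|+2\delta\sum_{i\in G}w_i\mathbb E|\xi_{u,i}|.\tag{5}$$

First take a single nonzero weight. Since $\mathbb E|\xi_{u,i}|\le2mq_i\le4mp_i$, inequalities (4) and (5) give $\gamma_i\ge1/(256s\varepsilon m)$. This proves the bounds on $|G|$ and on $p_i$.

Next take $w_i=1/\gamma_i$, and let $W=\sum_{i\in G}p_i/\gamma_i^2$. The variance of $\sum_iw_if_i\xi_{u,i}$ is at most $m\sum_iw_i^2q_i\le2mW$. By Cauchy–Schwarz, the right side of (5) is at most $(2\varepsilon+2\delta\sqrt k)\sqrt{2mW}$. Thus $W/16\le4s\varepsilon\sqrt{2mW}$, which is (2). Hölder's inequality now gives
$$\Big(\sum_{i\in G}p_i^{1/3}\Big)^{3/2}\le\sqrt W\sum_{i\in G}\gamma_i\le C\alpha s\varepsilon\sqrt m.$$

**From $G$ to $H$.** If $j=1$, the first three terms vanish. Otherwise $G\cap[j,k]$ has mass more than $\beta/2$. So for $r\in\{0,1/3,1/2\}$,
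$$\sum_{i\in H\setminus G}p_i^r\le p_j^{r-1}\frac\beta2\le\sum_{i\in G,\ i\ge j}p_i^r.$$
Hence $\sum_{i\in H}p_i^r\le2\sum_{i\in G}p_i^r$, which proves the last claim. ∎

### A.2 Proof of Lemma 2

Since $\mathcal N(p)$ is closed under relabeling, we may apply a random relabeling before running $A$ and undo it afterwards. So assume that $A$ treats the labels symmetrically, and take $G$ from Lemma 1.

There is an $i\ge j$ with $\mathbb E_p|\hat p_i-p_i|\le p_i/8$. If $j=1$, take $i=1$. If $j\ge2$, we can take $i\in G$, since $G\cap[j,k]$ has mass more than $8\alpha$.

Put $x=p_i\le p_j$ and $f(x)=\log(e+kx/\beta)/x$. As $f$ is decreasing, it suffices to prove $f(x)\le Cs\varepsilon m$.

*Case 1: $kx\le8\beta$.* Then $j\ge2$, so $i\in G$ and $f(x)\le3/x\le3s\varepsilon m$.

*Case 2: $kx>8\beta$, and more than $k/2$ symbols have probability above $x/2$.* At least two symbols do, which rules out $j=1$. At most $2\beta/x<k/4$ of them have index above $j$. Hence $j>k/4$ and $|H|>k/8$. By Lemma 1,
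$$f(x)\le f(8\beta/k)\le k/\beta\le Cs\varepsilon m.$$

*Case 3: $kx>8\beta$, and at least $k/2$ symbols $l$ have $p_l\le x/2$.* Since the loss at $p$ is at most $\alpha$, one of these symbols has $\Pr_p[\hat p_l\ge3x/4]\le8\alpha/(kx)$. Let $p'$ be $p$ with $i$ and $l$ swapped. By symmetry and Markov's inequality, $\Pr_{p'}[\hat p_l\ge3x/4]\ge1/2$.

Couple the two datasets so that each sample differs with probability at most $x$. With probability at least $3/4$ they differ in at most $4smx$ users. By (3),
$$\frac14\le e^{4s\varepsilon mx}\Big(\frac{8\alpha}{kx}+\frac\alpha k\Big)\le e^{4s\varepsilon mx}\frac{9\alpha}{kx}.$$
Thus $4s\varepsilon mx\ge\log(kx/\beta)\ge xf(x)/2$. ∎

### A.3 Proof of Lemma 3

We claim that $\mathcal N(p)$ contains $K\ge\max(2,c\sqrt k)$ distributions at pairwise $\ell_1$ distance at least a universal constant $c_1$.

If $k$ is below a constant, two distributions suffice, and one of them is $p$. To get the other, move mass $p_2/2$ from symbol 2 to symbol 1 when $p_2\ge1/(2k)$, and swap these two symbols otherwise.

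For large $k$, let $g=\lfloor\sqrt k\rfloor$. If the top $g$ symbols have mass at least $2/3$, relabel them into each of $g$ disjoint blocks in turn. Otherwise the remaining symbols have total mass above $1/3$, and each has mass at most $1/g$. Form $\Omega(g)$ groups of them with masses in $[1/g,2/g]$, and pair up the groups. Within each pair, move mass $1/(2g)$ in either direction by rescaling the two groups. The Gilbert–Varshamov bound gives $e^{\Omega(g)}$ such distributions at constant pairwise distance. This proves the claim.

Take balls of radius $c_1/3$ around the $K$ distributions. Each ball contains the output with probability at least $1/2$ when the data come from its center. When the data come from the first center, some other ball has probability at most $3\alpha/(c_1(K-1))$. Applying (3) to all $s$ users gives $1/2\le e^{s\varepsilon}C\alpha/\sqrt k$. ∎

## B Analysis of the mechanism

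### B.1 Proof of Lemma 4

Let $X,X'$ be adjacent. If both are unstable, both runs fail. Otherwise the two moment bounds hold for this pair. With $\Delta=\log(P_X/P_{X'})$, every event $E$ satisfies
$$P_X(E)-e^{\varepsilon/2}P_{X'}(E)\le\mathbb E_{P_X}(\Delta-\varepsilon/2)_+\le\frac1t\mathbb E_{P_X}e^{t(\Delta-\varepsilon/2)}\le\varepsilon e^{-\varepsilon t/4}.$$
The same holds with $X$ and $X'$ exchanged.

The distance to the unstable arrays changes by at most one between $X$ and $X'$. So the outcome of the test is $(\varepsilon/2,\Pr[U=0])$-DP, and
$$\Pr[U=0]\le\frac{e^{\varepsilon/2}-1}{e^{\varepsilon t/32}-1}\le2\varepsilon e^{-\varepsilon t/32}.$$
Basic composition, applied to this pair, finishes the proof. ∎

### B.2 Proof of Lemma 5

**Trimmed means.** Fix $(v,y)$. Let $x_0=\langle v,\lambda-y\rangle$, $W_u=\langle v,X_u-Y_u\rangle+G_u$ and $\bar d=\frac1t\sum_u|W_u-x_0|$. Fewer than $t/8$ of the $W_u$ lie outside $[x_0-8\bar d,x_0+8\bar d]$.

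After any $t/8$ entries are changed, fewer than $t/4$ lie outside this interval. Clipping all entries to the interval then leaves the trimmed mean unchanged. Put $D(v,y)=\mathbb E_{Y,G}\bar d$, which is a function of $X$. It follows that, for adjacent $X',X''$ both within $t/8$ rows of $X$,
$$|T_{X'}-x_0|\le8D,\qquad|T_{X'}-T_{X''}|\le32D/t.\tag{6}$$

**A good event.** Let $\zeta=1/56$. The Poisson and Laplace moment generating functions give $\mathbb Ee^{\zeta|W_u-x_0|}\le3e^{\zeta^2V}$. If $56n/t\le\zeta$, then independence of the rows and two uses of Jensen's inequality give
$$\mathbb E_Xe^{56nD}\le\big(\mathbb Ee^{(56n/t)|W_1-x_0|}\big)^t\le\big(3e^{\zeta^2V}\big)^{56^2n}=3^{56^2n}e^{nV}.$$
Let $B'=(56^2\log3+B+1)/56$. By Markov's inequality, with probability at least $1-e^{-n}$ the array $X$ satisfies $\mathbb E_Qe^{56nD}\le e^{56nB'}$. Fix such an $X$.

Define $\rho(y)$ by $e^{56n\rho(y)}=\mathbb E_Q[e^{56nD}\mid y]$. For $0\le x\le56$, Jensen's inequality gives
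$$\mathbb E_Q[e^{xnD}\mid y]\le e^{xn\rho(y)},\qquad\mathbb E_Qe^{xn\rho}\le e^{xnB'}.$$
Write $M(y)=\prod_iM_i(y_i)$, so that $Z_{X'}(y)/M(y)=\mathbb E_Q[e^{n(T_{X'}-x_0)}\mid y]$. By (6) and the inequality $\mathbb Ee^{-f}\ge1/\mathbb Ee^f$,
$$e^{-8n\rho(y)}\le\frac{Z_{X'}(y)}{M(y)}\le e^{8n\rho(y)},\qquad P_{X'}(y)\le Q(y)\,e^{8n\rho(y)+8nB'}.\tag{7}$$

**Stability.** Abbreviate $Z'=Z_{X'}$ and $P'=P_{X'}$, and similarly for $X''$. The ratio $Z''(y)/Z'(y)$ is the mean of $e^{n(T_{X''}-T_{X'})}$ under the law $\nu_y(v)e^{nT_{X'}}/Z'(y)$ on $v$. By Jensen's inequality, (6) and (7),
$$\Big(\frac{Z''(y)}{Z'(y)}\Big)^t\le\sum_v\frac{\nu_y(v)e^{nT_{X'}}}{Z'(y)}e^{32nD}\le e^{8n\rho(y)}\,\mathbb E_Q[e^{40nD}\mid y]\le e^{48n\rho(y)}.$$
The same bound holds for $(Z'/Z'')^t$. Also $\mathbb E_{P'}e^{48n\rho}\le e^{64nB'}$ by (7). Since $P'/P''=(Z''/Z')\,\mathbb E_{P'}[Z'/Z'']$, we obtain
$$\mathbb E_{P'}(P'/P'')^t\le\mathbb E_{P'}(Z''/Z')^t\cdot\mathbb E_{P'}(Z'/Z'')^t\le e^{128nB'}.$$
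Take $c_B=1/(512B')$, which also ensures $56n/t\le\zeta$. The last bound is then at most $e^{\varepsilon t/4}$. So every array within $t/8-1$ rows of $X$ is stable, and the algorithm does not fail.

**The output.** Let $E=\{y:\inf_v\Gamma(v,y)>C_B\}$. By Markov's inequality, $Q(E)\le e^{n(B-C_B)}$. By (7) and Cauchy–Schwarz, $P_X(E)\le e^{16nB'}Q(E)^{1/2}$. This is at most $e^{-n}$ for $C_B=B+32B'+2$. ∎

### B.3 Proof of Lemma 6

Condition on all columns of $X$ except column $i$, and write $\lambda=\lambda_i$. The norm $\|\cdot\|_2$ is the $L^2$ norm over column $i$.

**Averaging over one column.** Let $f(W)=\mathbb E_G\mathrm{TM}(W+G)$. The trimmed mean is monotone, is $(2/t)$-Lipschitz in each entry, and commutes with translations. The logarithm of the Laplace density is 1-Lipschitz. Hence, with $e_u$ the $u$-th unit vector,
$$0\le\partial_uf\le\frac2t,\qquad\sum_u\partial_uf=1,\qquad e^{-|r|}\partial_uf(W)\le\partial_uf(W+re_u)\le e^{|r|}\partial_uf(W).\tag{8}$$

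Fix the other coordinates $(v_{-i},y_{-i})$. Let $\bar T(r,a)$ be the mean of $T_X(v,y)$ over column $i$, when $v_i=r$ and $y_i=a$. For $N\sim\mathrm{Poi}(a)$ we have $\mathbb E[Ng(N)]=a\,\mathbb Eg(N+1)$ and $\partial_a\mathbb Eg(N)=\mathbb E[g(N+1)-g(N)]$. With $W_u=\langle v,X_u-Y_u\rangle$, these identities give
$$\partial_r\bar T=\sum_u\mathbb E\big[\lambda\,\partial_uf(W+re_u)-a\,\partial_uf(W-re_u)\big],\qquad\partial_a\bar T=-\int_0^r\sum_u\mathbb E\,\partial_uf(W-xe_u)\,dx.$$

By (8), $|\partial_r\bar T-(\lambda-a)|\le2|r|(\lambda+a)$ for $|r|\le1$. Integrating,
$$|\bar T(r,a)-\bar T(0,a)-r(\lambda-a)|\le r^2(\lambda+a).\tag{9}$$
Again by (8), $-\partial_a\bar T/r\in[1/e,e]$ for $0<|r|\le1$. When $a=\lambda$, the variables $X_{u,i}-Y_{u,i}$ are symmetric. Therefore
$$\bar T(r,\lambda)=\bar T(-r,\lambda),\qquad\bar T(r,a)-\bar T(r,\lambda)=\omega r(\lambda-a)\ \text{ for some }\omega\in[1/e,e].\tag{10}$$

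**Fluctuations.** Let $g$ be $K$-Lipschitz, and let $N,N'$ be independent $\mathrm{Poi}(\lambda)$ variables. By symmetrization,
$$\mathbb Ee^{g(N)-\mathbb Eg(N)}\le\mathbb E\cosh(K(N-N'))=e^{2\lambda(\cosh K-1)}.$$
The function $2nT_X$ is $K$-Lipschitz in each entry of column $i$, with $K=4n|r|/t\le1$. Apply the last bound to its $t$ martingale differences, and use $2(\cosh K-1)\le9K^2/8$. This gives
$$\big\|e^{\pm n(T_X-\bar T)}\big\|_2\le\exp(9\lambda n^2r^2/t).\tag{11}$$

**Isolating the coordinate.** Let $T^0(v_{-i},y_{-i})$ be any bounded function that does not depend on column $i$. Put
$$R_a(v_{-i},y_{-i})=\sum_r\nu_{i,a}(r)e^{n(T_X-T^0)},\qquad Z^0(y_{-i})=\sum_{v_{-i}}\nu_{y_{-i}}(v_{-i})e^{nT^0},$$
where $T_X$ is evaluated at $v_i=r$ and $y_i=a$. Define a law $\mu$ by $\mu(y_{-i})\propto1/Z^0(y_{-i})$ and $\mu(v_{-i}\mid y_{-i})\propto\nu_{y_{-i}}(v_{-i})e^{nT^0}$. This law does not depend on column $i$.

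We have $Z_X(y)=Z^0(y_{-i})\,\mathbb E_\mu[R_{y_i}\mid y_{-i}]$. So, as a function of $a$, the probability $P_X(y_i=a)$ is proportional to $\mathbb E_\mu\big[1/\mathbb E_\mu[R_a\mid y_{-i}]\big]$. By Jensen's inequality, this quantity lies between $1/\mathbb E_\mu R_a$ and $\mathbb E_\mu[1/R_a]$. Hence
$$P_X(y_i=a)\le\frac{P_X(y_i=a)}{P_X(y_i=a^*)}\le\mathbb E_\mu[1/R_a]\cdot\mathbb E_\mu R_{a^*}.$$
Average over column $i$. The Cauchy–Schwarz and Minkowski inequalities give
$$\Pr[y_i=a]\le\sup\|1/R_a\|_2\cdot\sup\|R_{a^*}\|_2,$$
where the suprema are over $(v_{-i},y_{-i})$. We bound $R_a$ from below by one of its terms, and $\|R_{a^*}\|_2$ by the sum of the norms of its terms.

For (a), let $T^0$ be $T_X$ at $v_i=0$, which depends neither on column $i$ nor on $y_i$. Keep the term $r$ of $R_a$. The claim follows from (9), (11) and $9n\le t$.

For (b), let $T^0=\bar T(1/(nb),\lambda)$. Keep the term of $R_a$ in which $r$ has the sign of $\lambda-a$. The claim follows from (10) and (11). ∎

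## C Analysis of the algorithms

### C.1 Proof of Lemma 7

Fix a symbol and drop the index $i$. For $a\in\mathcal Y$, write $d_a=|\lambda-a|$ and $\sigma_a=n(\lambda+a)$. If $a$ is near $\lambda$, then $\sigma_a\le6nw$. If $a$ is far, then $w\le2d_a/3$ and $\sigma_a\le4nd_a$.

**A reference value.** There is an $a^*\in\mathcal Y$ with $d_{a^*}\le2w/3$. Take $a^*=0$ if $\lambda\le\theta$. Otherwise take $a^*$ with $2a^*/3\le\lambda\le4a^*/3$. Since $r$ ranges over dyadic values,
$$M(a^*)\le\sum_rh_{a^*}(r)e^{2\sigma_{a^*}r^2}\le\sum_r(nwr)^2e^{-nw|r|/3}\le C.\tag{12}$$
In particular $Q(a)\le C/M(a)$ for every $a$.

**Far values.** Let $a$ be far, and let $r=\pm1/100$ have the sign of $\lambda-a$. Since $nw\ge800$,
$$h_a(r)e^{-2\sigma_ar^2}\ge\exp\Big(nd_a\Big(\frac1{300}-\frac{16}{10^4}\Big)\Big)\ge e^{nd_a/600}.\tag{13}$$
Every far value has $d_a\ge\frac34\max(a,\theta)$. As $n\theta=\sqrt{m\alpha}+1600J$, it follows that
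$$\sum_{a\text{ far}}(1+nd_a)e^{-nd_a/600}\le Ce^{-n\theta/1600}\le C\frac{nm\alpha}ke^{-\sqrt{m\alpha}/1600}\le C\frac nk\min(1,m\alpha).\tag{14}$$
By Lemma 6(a), (12) and (13), we have $\Pr[z_i=a]\le Ce^{-nd_a/600}$ for far $a$. Multiply by $\lambda+a\le4d_a$, and sum over $a$ and $i$. By (14), $\mathbb EF\le Cm\alpha$.

**The test.** Let $\Gamma=\sum_i\Gamma_i$, where $\Gamma_i(r,a)=(\lambda_i+a)r^2$ for near $a$ and $\Gamma_i(r,a)=10^{-4}(\lambda_i+a)$ for far $a$. Then $\Gamma\ge V$. By (12)–(14), the far values contribute at most $Cn/k$ to $\mathbb E_Q[e^{n\Gamma_i}-1]$.

For near $a$, the bound $\sigma_a\le6nw$ gives
$$(e^{\sigma_ar^2}-1)h_a(r)\le\sigma_ar^2(nwr)^2e^{nr(\lambda-a)-nw|r|-6nwr^2}=\frac{16\sigma_a}{(nw)^2}\,h_a(r/2)^2.$$
The support of $\nu_a$ is closed under halving, so $\sum_rh_a(r/2)^2\le M(a)^2$. Also $Q(a,r)\le Ch_a(r)/M(a)^2$. Hence $a$ contributes at most $C\sigma_a/(nw)^2$.

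There are at most four near values, and each satisfies $(\lambda+a)/w^2\le C\lambda/\max(\lambda,\theta)^2$. By independence under $Q$,
$$\log\mathbb E_Qe^{n\Gamma}\le Cn+\frac Cn\sum_i\frac{\lambda_i}{\max(\lambda_i,\theta)^2}.$$
Treat symbol 1, the set $H$ and the tail separately. Since $\theta^2\ge\kappa$, the last sum is at most
$$\frac1\theta+\sum_{i\in H}\frac{(\kappa\lambda_i)^{1/3}}\kappa+\sum_{i>j}\frac{\lambda_i}\kappa\le n+\frac{4m\alpha}\kappa\le5n^2.$$
So Lemma 5 applies with a universal $B$. Since $\Gamma(v,z)\ge10^{-4}F$ for all $v$, the lemma follows. ∎

### C.2 Proof of Theorem 1

We show that the loss is at most $C\alpha$ when $s\ge C(\Phi(p,\alpha)+\Lambda/\varepsilon)$. Rescaling $\alpha$ then gives the theorem. If $s<C\Lambda/\varepsilon$, the algorithm ignores the data.

**Differential privacy.** The assignment in Step 1 does not depend on the data, and each user affects at most one row of one array. By Lemma 4, Algorithm 2 is $(\varepsilon,\delta_0)$-DP with $\delta_0=3\varepsilon e^{-\varepsilon t/32}$. If $\Lambda$ equals the first term in its definition, then $\delta_0\le\delta$.

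Otherwise we use the standard conversion to pure privacy. Round the output to an $\alpha$-net of $\Delta_k$ of size $K\le(3/\alpha)^k$, and with probability $\alpha$ replace it by a uniform point of the net. Every output now has probability at least $\alpha/K$, while $\delta_0\le\varepsilon\alpha/K$. So the result is $(2\varepsilon,0)$-DP, and the loss grows by at most $3\alpha$. We run this version with $\varepsilon/2$ in place of $\varepsilon$.

**Parameters.** The first three terms of $\Phi$ control the three terms of $b$. The fourth term gives $nm\ge1/p_j$, and hence $J\le\log(e+kp_j/\alpha)$. Thus, for $C$ large in terms of $c_0$,
$$\sum_{i\in H}b(\lambda_i)\le3m\alpha,\qquad n\lambda_j\ge9600J,\qquad n\ge\max(13,\log(1/\alpha)).\tag{15}$$

We analyze an ideal run, in which users never run out and both tests are skipped. In this run all array entries are independent $\mathrm{Poi}(\lambda_i)$ variables. The real run agrees with it unless some step fails. Call symbol $i$ near or far according to whether $z_i$ is near $\lambda_i$.

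Let $I'=\{i\ge2:z_i>0\}$. Since $z_{i^*}$ is maximal, every nondecreasing $g\ge0$ satisfies
$$\sum_{i\in I}g(z_i)\le\sum_{i\in I'}g(z_i).\tag{16}$$
We have $b(x)\le3x$ for $x\ge\theta$, and $z_i\le4\lambda_i$ for near $i$. Hence
$$\sum_{i\in I'\text{ near}}b(z_i)\le2\sum_{i\in H}b(\lambda_i)+12\sum_{i>j}\lambda_i\le18m\alpha.\tag{17}$$

**Failure probability.** Step 1 uses at most $2t+\sum_um_u/m$ users. This exceeds $6t$ with probability at most $e^{-2tm/3}\le e^{-n}$. By Lemma 7, except with probability $2e^{-n}$, Step 2 does not fail and $F\le C$.

For Step 3, let $g(x)=x/(nb(x))^2$. This function is nondecreasing. It satisfies $g(x)\le x$ because $nb(x)\ge1$, and $g(x)\le b(x)/(m\alpha)$ because $b(x)^3\ge\kappa x$. By (16) and (17), every $(v,y)$ in Step 3 has
$$V(v,y)=\sum_{i\in I}\frac{\lambda_i+y_i}{(nb(z_i))^2}\le F+4\sum_{i\in I}g(z_i)\le5F+72.$$
When $F\le C$, Lemma 5 therefore applies with $\Gamma=V$ and a universal $B$. We fix $c_0$ small enough for both uses of that lemma. The total failure probability is at most $5e^{-n}\le5\alpha$.

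**Utility.** We bound $\mathbb E\sum_{i\ne i^*}|y_i-\lambda_i|$ in the ideal run by considering three kinds of symbols.

*Far symbols.* Since $y_i\le2z_i$, these contribute at most $2\mathbb EF\le Cm\alpha$.

*Near symbols in $I$.* Condition on $z$. Since $\lambda_i\le7z_i/4$, some $a^*\in\mathcal Y_i$ is within $b(z_i)$ of $\lambda_i$, and $\lambda_i/(tb(z_i)^2)\le7/4$. Lemma 6(b) gives
$$\Pr[y_i=a\mid z]\le C\exp\Big(-\frac{|a-\lambda_i|}{e\,b(z_i)}\Big).$$
So the conditional expected error is at most $Cb(z_i)$. By (16) and (17), these symbols contribute at most $C(18m\alpha+3\mathbb EF)\le Cm\alpha$.

*Near symbols with $z_i=0$.* These have $\lambda_i\le3\theta$, and we bound the sum of all $\lambda_i\le3\theta$. If $i\le j$ and $\lambda_i\le3\theta$, then (15) gives $\lambda_i\le3\sqrt\kappa+\lambda_i/2$. Hence $\lambda_i\le6\sqrt\kappa$, and so $\lambda_i\le4(\kappa\lambda_i)^{1/3}$. The indices $i\ge2$ therefore contribute at most $12m\alpha+m\alpha$.

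If $\lambda_1\le3\theta$, then $\lambda_1\le6\sqrt\kappa<m/2$. In that case $\lambda_1\le\sum_{i\ge2}\lambda_i$ and every $\lambda_i$ is at most $3\theta$, so $\lambda_1\le13m\alpha$.

The error at $i^*$ is at most the sum of the other errors, and the projection at most doubles the total. Dividing by $m$ gives loss at most $C\alpha$. ∎

### C.3 Proofs of Corollaries 1 and 2

If $q\in\mathcal N(p)$, the sorted probabilities of $q$ and $p$ are within a factor of two of each other. Hence $j(q,2\alpha)\le j(p,\alpha)$. Since $\log(e+kx/\alpha)/x$ is decreasing in $x$, we get $\Phi(q,2\alpha)\le C\Phi(p,\alpha)$. In the range of Corollary 1 we have $\Lambda\le C\log(k/\alpha)$. So that corollary follows from Theorems 1 and 2.

For every $p$ we have $p_j\ge\alpha/k$, $(\sum_ip_i^{1/2})^2\le k$ and $(\sum_ip_i^{1/3})^{3/2}\le k$. Theorem 1 then gives the upper bound in Corollary 2. Theorem 2 at the uniform distribution matches its first two terms.

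For the third term, take $(c/\alpha)^{k-1}$ distributions at pairwise distance at least $5\alpha$, and balls of radius $2\alpha$ around them. On a fixed dataset, some ball contains the output with probability at most $(\alpha/c)^{k-1}$. By (3),
$$\frac12\le e^{s\varepsilon}\big((\alpha/c)^{k-1}+\delta/\varepsilon\big),$$
and so $s\ge c\Lambda/\varepsilon$. ∎

### C.4 Proof of Lemma 8

Let $f_u$ be the number of input vectors within distance $\rho$ of the $u$-th one. Give that vector weight $\omega_u=\max(0,3f_u/s-2)$, and let $\Omega=\sum_u\omega_u$. Fail if $\Omega=0$ or if $\Omega+\mathrm{Lap}(8/\varepsilon')<3s/4$. Otherwise return the weighted mean, using the $(\varepsilon'/2,\delta'/2)$ Gaussian mechanism for sensitivity $30\rho/s$. On inputs of diameter at most $\rho$ all weights equal one, which gives the accuracy claim.

Consider adjacent inputs. Each unchanged vector has its weight changed by at most $3/s$, so $\Omega$ changes by at most $4$. If either total weight is at most $s/3$, then both are at most $s/2$, and both runs fail with probability at least $1-\delta'$.

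Otherwise the two normalized weighted empirical measures are within total variation distance $15/s$. Any two vectors of positive weight, from either input, are within $\rho$ of a common unchanged vector. So the weighted means differ by at most $30\rho/s$, and privacy follows by composition. ∎

### C.5 Proof of Theorem 3

As before, it suffices to prove loss $C\alpha$ when $s\ge C\ell^3(\Phi(p,\alpha)+1/\varepsilon)$. If $s<C\ell^3/\varepsilon$, the algorithm ignores the data. The symbols $n,\kappa,\theta,b$ now refer to Algorithm 3.

**Differential privacy.** There are at most $1+\log_2(mn)\le2\ell$ rounds. Privacy follows from Lemma 8 and basic composition.

**Parameters.** The bound on $s$ gives $n>4$. It also makes each of $\sum_{i\in H}\sqrt{\lambda_i/s}$, $\sum_{i\in H}(\kappa\lambda_i)^{1/3}$ and $|H|/n$ at most $m\alpha=n^2\kappa$.

For a level $x\ge\theta$, let $I_x=\{i:\lambda_i\le x\}$. Then $b(x)\le2x$, and
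$$\sum_{i\in I_x\setminus\{1\}}\lambda_i\le x^{2/3}\sum_{i\in H}\lambda_i^{1/3}+m\alpha\le2n^2(\kappa x)^{2/3}\le2n^2b(x)^2.$$
If $1\in I_x$, then $I_x=[k]$, and the variance of $N_1(u)$ is at most this sum. So $(N_i(u))_{i\in I_x}$ always has total variance at most $4n^2b(x)^2$.

**A good event.** We use Bernstein's inequality in Euclidean space (Pinelis, 1994). It states that a sum of independent centered vectors of norm at most $2$, with total variance at most $V$, has norm at least $r$ with probability at most $2\exp(-r^2/(2V+4r/3))$.

Write $\bar N_i=\frac1s\sum_uN_i(u)$. For small $c_0$, union bounds show that the following hold at every level $x$, except with probability $O(\alpha)$.

1. The vectors $(N_i(u))_{i\in I_x}$ have diameter at most $C(nb(x)\sqrt\ell+\ell)\le\rho$.
2. For $i\in I_x$ we have $|\bar N_i-\lambda_i|\le C(\sqrt{x\ell/s}+\ell/s)\le x/24$.
3. Each Gaussian noise variable has absolute value at most $b(x)/48\le x/24$. Indeed, its standard deviation is at most $Cc_0b(x)/\sqrt\ell$.
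4. The call to $\mathrm{Mean}_\rho$ does not fail if its input has diameter at most $\rho$.

**Utility.** On this event we have $I\subseteq I_x$ at level $x$, by induction. Indeed, the inclusion gives $|y_i-\lambda_i|\le x/12$ for all $i\in I$. A symbol that stays in $I$ then has $\lambda_i\le x/2$, and a symbol that is removed has $\lambda_i\ge x/4$.

We measure errors in units of counts. A symbol removed at level $x_i$ has error at most $|\bar N_i-\lambda_i|+b(x_i)$. Since $i^*$ is removed at the highest level,
$$\sum_{i\ne i^*\text{ removed}}b(x_i)\le\sum_{i\ge2\text{ removed}}b(x_i)\le2\sum_{i\in H}b(\lambda_i)+8\sum_{i>j}\lambda_i\le12m\alpha.$$
The deviations $\bar N_i-\lambda_i$ sum to zero. Therefore
$$\mathbb E\sum_i|\bar N_i-\lambda_i|\le2\Big(\sum_{i\in H}\sqrt{\lambda_i/s}+2\sum_{i>j}\lambda_i\Big)\le6m\alpha.$$

A symbol that is never removed has $\lambda_i<\theta$, which implies $\lambda_i\le2b(\lambda_i)$. So the values $\lambda_i<\theta$ with $i\ge2$ sum to at most $5m\alpha$. If $\lambda_1<\theta$, then $\lambda_1<m/2$, and hence $\lambda_1\le\sum_{i\ge2}\lambda_i\le5m\alpha$.

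Step 3 multiplies the total error by at most four. Dividing by $m$ and accounting for the complement of the good event gives loss at most $C\alpha$. ∎
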